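\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eff}{\operatorname{eff}}

\title{\bf Closed-form estimation for the bivariate and multivariate gamma distributions: Sharp limits of the transformation approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Closed-form estimators for McKay's bivariate gamma distribution can be obtained by transforming each coordinate and differentiating the likelihood. We determine the best accuracy of this method over all transformations, used in any number and with any weights. In an exponential family, the attainable information is the Fisher information minus the semiparametric information of the copula. For McKay's law with shapes $\alpha,\beta$, an explicit sequence of estimators approaches this bound, which never equals the Fisher information. If $\beta>2$, the best efficiency is bounded away from zero in $\alpha$. We find its exact limit as $\alpha\to\infty$ and a simple estimator that attains it. If $\beta\le2$, the best asymptotic variance for $\beta$ is equivalent to $6(4+3\beta)\alpha^2/\beta^2$, while that of maximum likelihood stays bounded. For the $d$-variate gamma law, the best total variance is linear in $d$ for shapes in a compact subset of $(2,\infty)$, and at least exponential in $d$ for shapes in a compact subset of $(0,2]$.
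\end{abstract}

\noindent{\small{\bf Keywords.} McKay's bivariate gamma distribution $\cdot$ Closed-form estimators $\cdot$ Information bound $\cdot$ Copula.}\\
{\small{\bf Mathematics Subject Classification (2020).} 62F12 $\cdot$ 62H12 $\cdot$ 62H05.}

\tableofcontents

\section{Introduction}

The distribution of \citet{McKay1934} is the joint law of $X$ and $Y=X+Z$, where $X$ and $Z$ are independent gamma variables with shapes $\alpha,\beta$ and a common rate $\gamma$. \citet{Mathai1992} extended it to $d$ partial sums. The likelihood equations contain the digamma function $\psi$, so maximum likelihood (ML) estimates must be computed numerically.

For the univariate gamma law, \citet{Ye2017} obtained explicit estimators by introducing a power transformation and using the likelihood equation of the added parameter. \citet{Zhao2022} applied this device to each coordinate of McKay's vector; see \citet{Jang2023} for the $d$-variate law. \citet{Vila2025} allowed arbitrary monotone transformations of the two coordinates. They proved asymptotic normality under moment conditions and reported simulated accuracy close to that of ML. Estimators built on ratios or increments were studied by \citet{Nawa2023} and \citet{Oik2023}. These works do not determine what the best transformations can achieve. In one dimension the equations are Stein identities, and suitable test functions give full efficiency \citep{Ebner2023}. For their relation to score matching, see \citet{Kume2026} and \citet{Nagai2026}.

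This paper shows that full efficiency is out of reach for McKay's law, and measures the loss. We identify the largest information matrix $J$ available from coordinatewise transformations and give explicit estimators that approach it. With $I$ the Fisher information, the main results are as follows.
\begin{enumerate}
\item For $\beta>2$, the best efficiency $\det J/\det I$ is bounded away from zero in $\alpha$. As $\alpha\to\infty$ it tends to
\begin{equation}\label{e}
e(\beta)=\frac{\beta-2}{(\beta-1)^2\{(\beta+\frac12)\psi'(\beta)-1\}},
\end{equation}
and an estimator made of three sample means attains this limit (Theorem \ref{t:above}).
\item For $\beta\le2$, the best asymptotic variance for $\beta$ is $6(4+3\beta)\alpha^2\beta^{-2}\{1+O(\alpha^{-1/2})\}$. For large $\alpha$, the best efficiency for $\beta$ therefore has order $\beta^4/\alpha^2$ (Theorem \ref{t:below}). In one of the simulation settings of \citet{Vila2025}, it is below $0.7\%$.
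\item In dimension $d$, the same threshold separates linear from exponential growth of the total variance. When the true shapes all equal one, every estimator in the class has total variance at least $(5^{d-1}-1)/(12d^2)$, against about $0.61d$ for ML (Theorem \ref{t:dim}).
\end{enumerate}

The projection argument that defines $J$ is standard for moment estimators \citep{Hansen1982}. The space on which we project is the nuisance space of semiparametric copula theory \citep{Bickel1993}, worked out for Gaussian copulas by \citet{Klaassen1997}, \citet{Hoff2014} and \citet{Segers2014}. The value $2$ is the classical regularity threshold for a gamma location parameter \citep{Smith1985}. Our contribution is to link these theories to the transformation method and to compute how much information survives on each side of the threshold. \citet{Koehler2023} showed that score matching can be very inefficient when isoperimetry is poor. Our exponential bound has a different cause, and holds even for a log-concave density.

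Section \ref{s:model} defines the estimators, and Section \ref{s:large} derives their information bound. Section \ref{s:poly} constructs estimators that approach it. Sections \ref{s:above} and \ref{s:below} treat the two regimes of McKay's law, and Section \ref{s:dim} treats dimension $d$. Section \ref{s:num} evaluates the bounds in examples, and Section \ref{s:end} concludes.

\section{A coordinatewise-transformed extension of an exponential family}\label{s:model}

On a connected open set $\Omega\subset\R^d$, consider the densities
\[
f_\eta(y)=\exp\{\eta^\top T(y)+T_0(y)-\kappa(\eta)\},
\]
where $T:\Omega\to\R^p$ and $T_0$ are $C^1$. We assume that $\eta$ is interior to the natural parameter space, that $I=\Cov(T)$ is nonsingular, and that the sets $\{|T|\le R\}$ are compact subsets of $\Omega$. The norm of $L^2(f_\eta)$ is written $\|\cdot\|$.

In the main example, $X_j\sim{\rm Gamma}(\alpha_j,\gamma)$ are independent and the observed coordinates are $Y_j=X_1+\dots+X_j$. Put $\sigma_j=\alpha_1+\dots+\alpha_j$. Then
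\[
T=(\log X_1,\dots,\log X_d,Y_d)^\top,\qquad \eta=(\alpha_1,\dots,\alpha_d,-\gamma)^\top .
\]
For $d=2$ we write $X,Z,Y,\alpha,\beta,\sigma$ for $X_1,X_2,Y_2,\alpha_1,\alpha_2,\sigma_2$.

A \emph{field} is a map $v(y)=(a_1(y_1),\dots,a_d(y_d))$, where $a_j$ is $C^1$ on the $j$th projection of $\Omega$. Write $\partial_v=\sum_ja_j\partial_j$. Suppose that maps $\Phi_t$ act on each coordinate separately and leave the identity at $t=0$ with velocity $v$. The logarithm of the transformed density $f_\eta(\Phi_t)\det D\Phi_t$ then has derivative
\begin{equation}\label{S}
S_v=\frac{\operatorname{div}(f_\eta v)}{f_\eta}=\operatorname{div}v+\partial_vT_0+\eta^\top\partial_vT
\end{equation}
at $t=0$. This is affine in $\eta$, which is why the method gives closed forms. Call $v$ \emph{admissible} at $\eta$ if $S_v\in L^2$ and $\partial_vT\in L^1$, and put
\[
L(v)=\E[\partial_vT]\in\R^p .
\]

Take admissible fields $v_1,\dots,v_N$, and let $C$ have rows $L(v_i)^\top$. Let $W_n$ be $p\times N$ matrices converging in probability to a constant $W$ with $WC$ nonsingular. Given $n$ independent observations, let $\overline S(\eta)$ be the sample mean of $(S_{v_1},\dots,S_{v_N})^\top$. A \emph{transformation estimator} is the solution of the linear system $W_n\overline S(\widehat\eta)=0$.

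\begin{remark}
The condition $\partial_vT\in L^1$ makes the coefficients of this system converge. Given that condition, and with $N=p$, root-$n$ consistency forces $\overline S(\eta)=O_P(n^{-1/2})$ and hence $S_{v_i}\in L^2$.
\end{remark}

\subsection{Recovering the estimators of Vila and Saulo}

For a $C^2$ transformation $g$ with nonvanishing derivative, the maps $x\mapsto g(\{g^{-1}(x)\}^{1+t})$ have velocity
\begin{equation}\label{g}
a(x)=g'(u)\,u\log u,\qquad u=g^{-1}(x).
\end{equation}
Let $a$ and $b$ come in this way from $g_1$ and $g_2$. The first approach of \citet{Vila2025} uses the fields $(a,0)$ and $(0,b)$, together with the likelihood equation for $\gamma$. The latter belongs to the field $(x,y)$, since $S_{(x,y)}=\sigma-\gamma Y$. Their moment conditions imply admissibility. Identity transformations give the estimators of \citet{Zhao2022}. Our class is larger, since it allows any number of equations and lets one parameter move several coordinates.

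\section{Large sample properties}\label{s:large}

\subsection{The information bound}

Let $\chi$ be smooth and compactly supported on $\R^p$, with $\chi=1$ near $0$. The cutoff $\chi_R=\chi(T/R)$ has compact support in $\Omega$, and $\E|\partial_v\chi_R|\to0$ for admissible $v$. For bounded $\varphi\in C^1(\Omega)$, apply the divergence theorem to $\chi_R\varphi f_\eta v$ and let $R\to\infty$. This gives
\begin{equation}\label{ibp}
\E[\varphi S_v]=-\E[\partial_v\varphi].
\end{equation}
Replacing $\varphi$ by $R\tanh(\varphi/R)$ extends \eqref{ibp} to every $\varphi\in C^1\cap L^2$ with $\partial_v\varphi\in L^1$. In particular, $\E S_v=0$ and $L(v)=-\E[TS_v]$.

Let $\mathcal T$ be the closure in $L^2$ of $\{S_v:v\text{ admissible}\}$, and let $\Pi$ be the orthogonal projection on $\mathcal T$. Define $J=\Cov(\Pi T)$, so that
\begin{equation}\label{J}
h^\top Jh=\sup\big\{\{h^\top L(v)\}^2:\ v\text{ admissible},\ \|S_v\|\le1\big\}.
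\end{equation}
The complement $I-J=\Cov(T-\Pi T)$ is, by definition, the efficient information for $\eta$ when the marginal transformations are unknown and have the nuisance scores $S_v$. This is the semiparametric information of the copula.

By the law of large numbers and the central limit theorem, a transformation estimator satisfies $\sqrt n(\widehat\eta-\eta)\Rightarrow N(0,V)$. Here $V$ is the covariance of $\iota=-(WC)^{-1}W(S_{v_i})_{i\le N}$. The components of $\iota$ lie in $\mathcal T$, so $\E[\iota(\Pi T)^\top]=\E[\iota T^\top]$ is the identity matrix. Hence $J$ is nonsingular, and
\[
V-J^{-1}=\Cov(\iota-J^{-1}\Pi T)\succeq0 .
\]
Conversely, take linearly independent $S_{v_i}$ with Gram matrix $G$. Then $C^\top G^{-1}C$ is the covariance of the projection of $T$ on their span, so it can be made arbitrarily close to $J$. When it is nonsingular, the weight $W=C^\top G^{-1}$ gives $V^{-1}=C^\top G^{-1}C$.

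Now let $\rho$ be a function of the coordinatewise ranks of observations $Y^{(1)},\dots,Y^{(n)}$. It is constant on cells bounded by the hyperplanes $y^{(i)}_j=y^{(l)}_j$. The field $(v(y^{(1)}),\dots,v(y^{(n)}))$ is tangent to these hyperplanes. The divergence theorem on each cell, with the cutoff $\prod_i\chi_R(y^{(i)})$, therefore gives $\E[\rho\sum_iS_v(Y^{(i)})]=0$. Thus
\[
\varphi(y)=\sum_i\E[\rho-\E\rho\mid Y^{(i)}=y]
\]
is orthogonal to $\mathcal T$. Also $\|\varphi\|^2\le n\Var\rho$ and $\nabla_\eta\E\rho=\E[\varphi T]$. It follows that
\[
(h^\top\nabla_\eta\E\rho)^2\le n\Var(\rho)\,h^\top(I-J)h .
\]
Taking the supremum over $\rho$ of unit variance bounds the Fisher information of the ranks. The laws of the ranks for all $n$ determine the copula, because the empirical copula is consistent. We have proved the following theorem.

\begin{theorem}[Information bound]\label{t:bound}
\
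\begin{enumerate}
\item[(i)] A transformation estimator exists at $\eta$ if and only if $J$ is nonsingular. Every such estimator has $V\succeq J^{-1}$, and $V$ can be arbitrarily close to $J^{-1}$.
\item[(ii)] If $I_n^{\rm rank}$ is the Fisher information in the ranks of $n$ observations, then $J+I_n^{\rm rank}/n\preceq I$.
\item[(iii)] If $J=I$ on a connected open set of parameters, then the copula is constant on that set.
\end{enumerate}
\end{theorem}

\subsection{Admissible fields at the boundary}

Consider the gamma model near a point of the face $x_j=0$, $j\ge2$, at which the other increments are positive. There
\[
\partial_v\log x_j=\frac{a_j(y_j)-a_{j-1}(y_{j-1})}{x_j},\qquad S_v=(\alpha_j-1)\,\partial_v\log x_j+O(1),
\]
and the density has order $x_j^{\alpha_j-1}$. Suppose the numerator is nonzero at this point. Then $\partial_v\log x_j\notin L^1$ if $\alpha_j\le1$, and $S_v\notin L^2$ if $1<\alpha_j\le2$. Hence every admissible field satisfies
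\begin{equation}\label{tie}
a_j=a_{j-1}\qquad\text{whenever }j\ge2\text{ and }\alpha_j\le2 .
\end{equation}

\begin{remark}[Two families with no transformation estimator]
Take a Dirichlet law with $d\ge3$ free coordinates and all shapes at most $2$. The same argument gives $\sum_ja_j(y_j)=0$ on $\sum_jy_j=1$. So $a_i'(s)=a_j'(t)$ for $i\ne j$ and $s+t<1$, and $a_j(y)=cy+c_j$. The faces $y_j=0$ force $c_j=0$, and then $c=0$. Thus $J=0$.

For the full normal family and $\varphi=h^\top T$, we have $h^\top L(v)=\sum_j\E[a_j(Y_j)\E(\partial_j\varphi\mid Y_j)]$. Each conditional mean is affine, so $J$ has rank at most $2d$ and is singular for $d\ge2$. This is the dual form of the fact that normal margins are least favourable \citep{Klaassen1997}.
\end{remark}

\begin{remark}[Scope]\label{r:scope}
The bound depends on the coordinates. In $(X,Z)$ or $(X/Y,Y)$, McKay's law is a product and $T$ is additive. Fields with one compactly supported component then span a dense set of centred additive functions, so $J=I$. The lower bounds below concern the observed coordinates $Y_j$. They do not apply to estimators based on ratios or increments, which include the second approach of \citet{Vila2025}. Nor do they apply after a further step that uses the full likelihood.
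\end{remark}

\section{Closed-form estimators that approach the bound}\label{s:poly}

From now on we work in the gamma model. Rescaling is coordinatewise, so we take the true rate to be $\gamma=1$. With $a_0=0$, formula \eqref{S} becomes
\begin{equation}\label{Sg}
S_v=\sum_{j=1}^da_j'(Y_j)+\sum_{j=1}^d(\alpha_j-1)\frac{a_j(Y_j)-a_{j-1}(Y_{j-1})}{X_j}-a_d(Y_d).
\end{equation}
Let $w_s$ be the ${\rm Gamma}(s,1)$ density and $\|\cdot\|_s$ the norm of $L^2(w_s)$. Put
\[
\mathcal N_s(a)=\|a\|_s+\|a/x\|_s+\|a'\|_s .
\]
In this section the constant $K$ may depend on the shapes.

\subsection{A Laguerre expansion of admissible fields}

Fix $m$, and put $\tau=\sigma_m$, $a=a_m$ and $A(Y_m)=\E[S_v\mid Y_m]$. Applying \eqref{ibp} to functions of $Y_m$ with compactly supported derivative gives
\begin{equation}\label{aA}
a(x)w_\tau(x)=\int_0^xAw_\tau=-\int_x^\infty Aw_\tau .
\end{equation}
For every centred $A\in L^2(w_\tau)$, the function $a$ defined by \eqref{aA} satisfies the Hardy inequality
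\begin{equation}\label{hardy}
\mathcal N_\tau(a)\le K\|A\|_\tau .
\end{equation}
Indeed, for $x\le1$ and $x\ge1$ respectively,
\[
\frac{|a(x)|}x\le K\int_0^1|A(ux)|u^{\tau-1}du,\qquad |a(x)|\le\int_0^\infty|A(x+t)|\frac{w_\tau(x+t)}{w_\tau(x)}\,dt .
\]
On these ranges the integrands have $L^2(w_\tau)$ norms at most $u^{\tau/2-1}\|A\|_\tau$ and $(1+t)^{\tau/2}\exp(-t/2)\|A\|_\tau$. Minkowski's inequality and the identity $a'=A+a-(\tau-1)a/x$ give \eqref{hardy}.

Let $P_k=P_k^\tau$ be the monic orthogonal (Laguerre) polynomials for $w_\tau$. Write $(\tau)_k$ and $u^{\underline k}$ for rising and falling factorials. We use the classical identities
\[
\|P_k\|_\tau^2=k!(\tau)_k,\qquad \int P_kw_s=(s-\tau)^{\underline k},\qquad P_k'=kP_{k-1}^{\tau+1},\qquad P_k^\tau=P_k^{\tau+1}+kP_{k-1}^{\tau+1}.
\]
For $q_k(x)=xP_{k-1}^{\tau+1}(x)$, Rodrigues' formula gives $(q_kw_\tau)'=-P_kw_\tau$. Expanding $A$ and using \eqref{hardy}, we obtain
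\begin{equation}\label{exp}
a=\sum_{k\ge1}c_kq_k\quad\text{in the norm }\mathcal N_\tau,\qquad \sum_{k\ge1}c_k^2\,k!(\tau)_k=\|A\|_\tau^2\le\|S_v\|^2 .
\end{equation}

Let $\xi$ be uniform on $(0,1)$ and independent of the data. For $j\ge2$,
\begin{equation}\label{quot}
\frac{a(Y_j)-a(Y_{j-1})}{X_j}=\E[a'(Y_{j-1}+\xi X_j)\mid Y_{j-1},Y_j].
\end{equation}
The density of $\xi X_j$ is $\int_t^\infty w_{\alpha_j}(z)z^{-1}dz\le K(w_\epsilon+w_{\alpha_j})(t)$, with $\epsilon=\min(\alpha_j,1)/2$. By convolution,
\begin{equation}\label{dens}
\text{the density of }Y_{j-1}+\xi X_j\text{ is at most }K(w_{\sigma_{j-1}}+w_{\sigma_j}).
\end{equation}

Suppose that $\alpha_{m+1},\dots,\alpha_d\le2$, so that $a_m=\dots=a_d=a$ by \eqref{tie}. Since $w_s/w_\tau\in L^2(w_\tau)$ for $s\ge\tau$, the components $L_{m+1},\dots,L_{d+1}$ are continuous functionals of $a$ for $\mathcal N_\tau$. So is $L_1$ if $m=1$. Let $L(q)$ denote $L(q,\dots,q)$. Then \eqref{J}, \eqref{exp} and the Cauchy--Schwarz inequality give
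\begin{equation}\label{key}
h^\top Jh\le\sum_{k\ge1}\frac{\{h^\top L(q_k)\}^2}{k!(\tau)_k}
\qquad\text{if }m=1\text{ or }h_1=\dots=h_m=0 .
\end{equation}

To evaluate this series, let $q$ be a polynomial with $q(0)=0$. Then $M(s)=\int qw_s$ is a polynomial with $M(0)=0$. With square brackets for divided differences and $\sigma_0=0$,
\begin{equation}\label{LM}
L_j(q)=M[\sigma_{j-1},\sigma_j-1]\quad(j\le d),\qquad L_{d+1}(q)=M(\sigma_d).
\end{equation}
For $\alpha_j>1$ this follows from $w_{\alpha_j}(x)/x=w_{\alpha_j-1}(x)/(\alpha_j-1)$. It extends to all shapes because both sides are polynomials in them. The polynomial attached to $q_k$ is
\begin{equation}\label{Mk}
M_k(\tau+u)=(\tau+u)\,u^{\underline{k-1}}=u^{\underline k}+(\tau+k-1)\,u^{\underline{k-1}} .
\end{equation}
In particular, $q_k=P_k+(\tau+k-1)P_{k-1}$.

Two elementary facts will control the tails. With $H_k=\sum_{i\le k}1/i$,
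\begin{equation}\label{tail}
\Big|\frac{d^i}{du^i}\binom uk\Big|\le2^{\max(u,0)}H_k^{\,i}\quad(u\ge-1),\qquad
\sum_{k\ge N}\frac{k!}{(\tau)_k}=\frac{N!}{(\tau-2)(\tau)_{N-1}}\quad(\tau>2).
\end{equation}
For $i=0$, the first is Cauchy's estimate for $(1+t)^u$ when $u\ge0$, and is immediate when $-1\le u\le0$. For general $i$, multiply this series by $\log^i(1+t)$. The sum in the second statement telescopes.

\subsection{Polynomial fields suffice}

Let $d=2$ and $v=(a,b)$. If $\beta>2$ or $a=b$, then
\begin{equation}\label{cont}
\|S_v\|\le K\{\mathcal N_\alpha(a)+\mathcal N_\sigma(b)\}.
\end{equation}
Only the quotient by $Z$ in \eqref{Sg} needs comment. For $\beta>2$, write it as $\{b(Y)/Y\}(Y/Z)-a(X)/Z$. Each product has independent square integrable factors. For $a=b$, use \eqref{quot}, \eqref{dens} and Jensen's inequality.

For admissible $v$, the right side of \eqref{cont} is finite by \eqref{hardy}. A $C^1$ function $a$ with one or both of these norms finite is a limit, in those norms, of polynomials vanishing at $0$. To see this, use cutoffs with derivative $O(1/x)$ to reduce to $a=xr$, with $r$ compactly supported in $(0,\infty)$. Choose a polynomial $Q$ with $Q(0)=0$ and $\int_0^\infty(r'-Q')^2\exp(-x/2)\,dx\le\epsilon^2$. Then $|r-Q|\le2\epsilon\exp(x/4)$, so $\mathcal N_s(a-xQ)=O(\epsilon)$ for each $s>0$. By \eqref{tie} and \eqref{cont}, the space $\mathcal T$ is therefore generated by the fields
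\begin{equation}\label{poly}
(x^k,0),\ (0,y^k)\quad\text{if }\beta>2,\qquad\quad (x^k,y^k)\quad\text{if }\beta\le2,\qquad\quad k\ge1 .
\end{equation}

The direction $h_0=(\alpha-1,\beta+1,-1)^\top$ plays a special role. By \eqref{LM},
\begin{equation}\label{third}
h_0^\top L(q)=(\beta+1)\{M[\alpha,\sigma-1]-M[\alpha-1,\sigma]\}=-\beta(\beta+1)\,M[\alpha-1,\alpha,\sigma-1,\sigma].
\end{equation}
The second equality holds because the two pairs of nodes have the same midpoint, and their squared half-lengths differ by $\beta$. Take $\tau=\alpha$. Then $h_0^\top L(q_k)$ vanishes for $k=1,2$ but not for $k=3$. The vectors $L(q_1)=(1,1,\sigma)^\top$ and $L(q_2)=(-1,\sigma-1,\sigma\beta)^\top$ are independent. Hence the fields $(x^k,y^k)$, $k\le3$, define a transformation estimator at every parameter value.

Finally, put
\begin{equation}\label{phi}
\varphi_1=(\sigma-1)\log Y-(\beta-1)\log Z-X,\qquad
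\varphi_2=X+\frac{(\sigma-1)(\sigma-2)}Y-\frac{(\beta-1)(\beta-2)}Z .
\end{equation}
For a field in \eqref{poly}, let $M_a$ and $M_b$ be the polynomials attached to its components. The calculation behind \eqref{LM} gives
\begin{align*}
\E\partial_v\varphi_1&=M_b(\sigma-1)-\{M_b(\sigma-1)-M_a(\alpha)\}-M_a(\alpha)=0,\\
\E\partial_v\varphi_2&=M_a(\alpha)-M_b(\sigma-2)+\{M_b(\sigma-2)-M_a(\alpha)\}=0\qquad(\beta>2).
\end{align*}
So $\varphi_1\perp\mathcal T$ always, and $\varphi_2\perp\mathcal T$ when $\beta>2$. The standard trigamma inequalities say that
\[
\delta_s:=s-1/\psi'(s)\in(0,\tfrac12),\qquad \delta_s\to\tfrac12\quad(s\to\infty).
\]
Thus $\Cov(\varphi_1,\log X)=(\sigma-1)\psi'(\sigma)-1<0$, and $J\ne I$. Together with Theorem \ref{t:bound}, this proves the next result.

\begin{theorem}[Attainment of the bound]\label{t:poly}
For McKay's law, let $C_N$ and $G_N$ be the matrices $C$ and $G$ of the fields \eqref{poly} with $k\le N$. Their entries are rational functions of the parameters, and
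\[
C_N^\top G_N^{-1}C_N\ \uparrow\ J\qquad(N\to\infty).
\]
At every parameter value, the best efficiency $\eff(\alpha,\beta)=\det J/\det I$ lies strictly between $0$ and $1$.
\end{theorem}

The weights $C_N^\top G_N^{-1}$ can be evaluated at the preliminary estimator given by $(x^k,y^k)$, $k\le3$. In each regime, the bound is thus approached by rational functions of sample means.

\section{Optimal efficiency: First regime}\label{s:above}

In this section $d=2$ and $\beta>2$. We have
\begin{equation}\label{I}
I=\begin{pmatrix}\psi'(\alpha)&0&1\\0&\psi'(\beta)&1\\1&1&\sigma\end{pmatrix},\qquad
\det I=\psi'(\alpha)\psi'(\beta)(\delta_\alpha+\delta_\beta).
\end{equation}

\subsection{An estimator based on harmonic means}

Take $g_1(u)=g_2(u)=\log\log u$, for which the velocity \eqref{g} equals $1$. For $\alpha>2$, the fields $(1,1)$, $(0,1)$ and $(x,y)$ are admissible. At a general rate their equations come from $(\alpha-1)/X-\gamma$, $(\beta-1)/Z-\gamma$ and $\sigma-\gamma Y$. With $\widetilde X$ and $\widetilde Z$ the sample harmonic means, the solution is
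\begin{equation}\label{harm}
\widehat\gamma=\frac2{\overline Y-\widetilde X-\widetilde Z},\qquad \widehat\alpha=1+\widehat\gamma\widetilde X,\qquad \widehat\beta=1+\widehat\gamma\widetilde Z .
\end{equation}
For these fields,
\[
C=\begin{pmatrix}\frac1{\alpha-1}&0&1\\0&\frac1{\beta-1}&1\\1&1&\sigma\end{pmatrix},\qquad
G=\begin{pmatrix}\frac1{\alpha-2}&0&1\\0&\frac1{\beta-2}&1\\1&1&\sigma\end{pmatrix},\qquad
\frac{(\det C)^2}{\det G}=\frac{(\alpha-2)(\beta-2)}{(\alpha-1)^2(\beta-1)^2}.
\]
Now $\delta_\alpha+\delta_\beta\le(\delta_\alpha+\frac12)(\delta_\beta+\frac12)$ and $\psi'(s)(\delta_s+\frac12)=(s+\frac12)\psi'(s)-1$. With $e$ as in \eqref{e}, the covariance $V$ of \eqref{harm} therefore satisfies
\begin{equation}\label{low}
\eff(\alpha,\beta)\ge\frac{\det I^{-1}}{\det V}\ge e(\alpha)e(\beta).
\end{equation}
The function $e$ is continuous and positive on $(2,\infty)$, and it tends to $1$ at infinity.

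For $\alpha\le3$, use instead the fields $(x,y)$, $(0,1)$ and $(x\log x,0)$. The last has
\[
S_v=1+\alpha\log X-(\beta-1)\frac{X\log X}Z,\qquad L(v)=\Big(\psi(\alpha),-\frac{\alpha\psi(\alpha)+1}{\beta-1},0\Big)^\top .
\]
For fixed $\beta$, the Gram matrix is bounded on $0<\alpha\le3$, and $\det C=\{1-\psi(\alpha)\}/(\beta-1)$. Since $\psi(3)<1$ and $\alpha\psi(\alpha)\to-1$ at $0$, the product $\alpha\det C$ is bounded away from zero. Also $\alpha^2\det I$ is bounded. With \eqref{low}, this gives
\begin{equation}\label{inf}
\inf_{\alpha>0}\eff(\alpha,\beta)>0 .
\end{equation}

\subsection{A matching upper bound}

By \eqref{phi}, $J$ is at most the residual covariance of $T$ after linear regression on $\varphi_1,\varphi_2$. Ratios of determinants do not depend on the basis, so we may replace $T$ by $(Y/\sqrt\alpha,\,Y-\alpha\log X,\,\log Z)$.

Let $\alpha\to\infty$. Then $(X-\alpha)/\sqrt\alpha$ tends in law to a standard normal $U$, independent of $Z$. Write
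\[
\varphi_1=\{Z-(\beta-1)\log Z\}-\{Y-(\sigma-1)\log Y\},
\]
and substitute $X=Y-Z$ in $\varphi_2$. By Taylor's formula, up to additive constants, our five variables converge jointly in law to
\[
U,\qquad Z+\frac{U^2}2,\qquad \log Z,\qquad Z-(\beta-1)\log Z-\frac{U^2}2,\qquad U^2-Z-\frac{(\beta-1)(\beta-2)}Z .
\]
Their covariances converge too. Indeed, the terms in $Z$ are fixed elements of $L^2$. The other terms have bounded fourth moments, by $0\le t-1-\log t\le(t-1)^2/t$ and $y+s^2/y=2s+(y-s)^2/y$.

The variable $U$ is uncorrelated with the last four limits. After centring, those lie in the four-dimensional span of $U^2$, $Z$, $\log Z$ and $1/Z$. Put $t_1=U^2+Z$ and $t_2=-(\beta-1)/Z$. We have
\[
\Cov(Z,\log Z)=\Cov(t_2,Z)=1,\qquad \Cov(t_2,\log Z)=\frac1{\beta-1},\qquad \Var t_2=\frac1{\beta-2}.
\]
It follows that $t_1,t_2$ span the orthogonal complement, in this space, of the limits of $\varphi_1,\varphi_2$. So the limiting residuals of $Z+U^2/2$ and $\log Z$ are their projections on $t_1,t_2$. Consequently,
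\begin{equation}\label{up}
\limsup_{\alpha\to\infty}\eff(\alpha,\beta)\le
\frac{\begin{vmatrix}\beta+1&1\\1&\frac1{\beta-1}\end{vmatrix}^2}
{\begin{vmatrix}\beta+2&1\\1&\frac1{\beta-2}\end{vmatrix}\ \begin{vmatrix}\beta+\frac12&1\\1&\psi'(\beta)\end{vmatrix}}=e(\beta).
\end{equation}
Relations \eqref{low}, \eqref{inf} and \eqref{up} establish the following theorem.

\begin{theorem}[Sharp efficiency for $\beta>2$]\label{t:above}
For every $\beta>2$,
\[
\inf_{\alpha>0}\eff(\alpha,\beta)>0\qquad\text{and}\qquad \lim_{\alpha\to\infty}\eff(\alpha,\beta)=e(\beta).
\]
For $\alpha>2$, the estimator \eqref{harm} has efficiency at least $e(\alpha)e(\beta)$. In the limit $\alpha\to\infty$, it is therefore optimal among all transformation estimators.
\end{theorem}

\section{Optimal efficiency: Second regime}\label{s:below}

Now let $d=2$ and $0<\beta\le2$, and take $m=1$, so that $\tau=\alpha$. Every admissible field has the form $(a,a)$. Let $V_\beta=(J^{-1})_{22}$ be the best asymptotic variance for $\beta$. In this section, all $O$ terms refer to $\alpha\to\infty$ and are uniform in $\beta\in(0,2]$.

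\subsection{A lower bound for all transformations}

The Cauchy--Schwarz inequality gives $V_\beta\ge(\beta+1)^2/h_0^\top Jh_0$. So \eqref{key} and \eqref{third} yield
\begin{equation}\label{D}
V_\beta\ge\frac1{\beta^2D(\alpha,\beta)},\qquad D(\alpha,\beta)=\sum_{k\ge3}\frac{M_k[\alpha-1,\alpha,\sigma-1,\sigma]^2}{k!(\alpha)_k}.
\end{equation}

To obtain the sharp constant, let $\|S_v\|=1$, and put $z_k=c_k\{k!(\alpha)_k\}^{1/2}$ in \eqref{exp}. Consider a linear functional $\Lambda$ on polynomials such that $\Lambda(M)=M'''(\alpha+u)/6$ for some $u\in[-1,4]$ depending on $M$. By \eqref{Mk},
\[
\Lambda(M_1)=\Lambda(M_2)=0,\qquad \Lambda(M_3)=1,\qquad \Lambda(M_4)=\alpha+O(1).
\]
By \eqref{tail}, $\Lambda(M_k)=O(\alpha\,k!)$ uniformly in $k$, and hence $\sum_{k\ge5}\Lambda(M_k)^2/\{k!(\alpha)_k\}=O(\alpha^{-3})$. Since $\sum z_k^2\le1$, we get
\begin{equation}\label{Lam}
\sum_kc_k\Lambda(M_k)=\frac{z_4+O(\alpha^{-1/2})}{\sqrt{24}\,\alpha}
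\end{equation}
uniformly in $v$. This applies to the divided difference in \eqref{third}. It remains to bound $z_4$.

Take $\varphi=P_2(X)(Z-\beta)$. This variable is orthogonal to all functions of $X$, and $\|\varphi\|^2=2\beta(\alpha)_2$. By \eqref{ibp},
\[
\E[\varphi S_v]=-\E[P_2(X)\{a(Y)-a(X)\}].
\]
The right side is continuous in $a$ for $\|\cdot\|_\alpha$, because $X\le Y$ and $(1+y^2)w_\sigma/w_\alpha\in L^2(w_\alpha)$. Let $\Delta$ be the forward difference with step one. For polynomials, integration by parts gives
\[
\int P_2Fw_\alpha=(\alpha)_2\int F''w_{\alpha+2},\qquad \int a''w_{s+2}=\Delta^2M(s).
\]
For polynomial $a$ we therefore have $\E[\varphi S_v]=-6\beta(\alpha)_2\Lambda(M)$, where
\[
\Lambda(M)=\frac{\Delta^2M(\sigma)-\Delta^2M(\alpha)}{6\beta}.
\]
By the mean value theorem, this $\Lambda$ is also covered by \eqref{Lam}. Bessel's inequality now gives
\[
1\ge z_4^2+\frac{\E[\varphi S_v]^2}{\|\varphi\|^2}=\Big(1+\frac{3\beta}4\Big)z_4^2+O(\alpha^{-1/2}).
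\]
Insert this bound in \eqref{Lam} and \eqref{third}, and take the supremum in \eqref{J}. We obtain
\begin{equation}\label{Vlow}
V_\beta\ge\frac{6(4+3\beta)\alpha^2}{\beta^2}\{1+O(\alpha^{-1/2})\}.
\end{equation}

\subsection{A field that attains the lower bound}

Take $a=q_4+(4-\beta)q_3+2(1-\beta)q_2$. By \eqref{Mk}, its polynomial is
\[
M(\alpha+u)=(\alpha+u)\,u(u+1)(u-\beta).
\]
So \eqref{LM} gives $L(a)=(0,-\beta(\sigma-1),0)^\top$. Using \eqref{J} with $h$ equal to the second column of $J^{-1}$, we find
\begin{equation}\label{Vup}
V_\beta\le\frac{\|S_v\|^2}{\beta^2(\sigma-1)^2}.
\end{equation}
Expanding $a(X+Z)$ in \eqref{Sg} gives
\[
S_v=A(X)+\sum_{r=1}^4\frac{a^{(r)}(X)}{r!}\{(r+\beta-1)Z^{r-1}-Z^r\}.
\]
The sum has conditional mean zero given $X$, and $\|A\|_\alpha^2=24\alpha^4+O(\alpha^3)$. Moreover,
\[
a=P_4+\{\alpha+O(1)\}P_3+O(\alpha)P_2+O(\alpha)P_1 .
\]
Each $P_k'$ is $kP_{k-1}$ plus a combination of lower $P_i$ with coefficients free of $\alpha$. Hence $\|a'\|_\alpha^2=18\alpha^4+O(\alpha^3)$, and $\|a^{(r)}\|_\alpha^2=O(\alpha^3)$ for $r\ge2$. The term $r=1$ is $a'(X)(\beta-Z)$, so
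\[
\|S_v\|^2=(24+18\beta)\alpha^4\{1+O(\alpha^{-1/2})\}.
\]
Thus \eqref{Vup} matches \eqref{Vlow}.

By \eqref{I}, the ML variance for $\beta$ is
\[
(I^{-1})_{22}=\frac{\beta+\delta_\alpha}{\psi'(\beta)(\delta_\alpha+\delta_\beta)}.
\]
For $\alpha\ge1$, this lies between two positive constant multiples of $\beta^2$. Also $\eff(\alpha,\beta)\le(I^{-1})_{22}/V_\beta$, because all eigenvalues of $I^{-1}J$ are at most one. We arrive at the following theorem.

\begin{theorem}[Sharp variance for $\beta\le2$]\label{t:below}
For $0<\beta\le2$, the bound \eqref{D} holds for every $\alpha>0$. As $\alpha\to\infty$, uniformly in $\beta$,
\[
V_\beta=\frac{6(4+3\beta)\,\alpha^2}{\beta^2}\{1+O(\alpha^{-1/2})\}.
\]
For large $\alpha$, the best efficiency $(I^{-1})_{22}/V_\beta$ for estimating $\beta$ has exact order $\beta^4/\alpha^2$. In particular, by Theorem \ref{t:above}, $\inf_\alpha\eff(\alpha,\beta)>0$ if and only if $\beta>2$.
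\end{theorem}

\section{Application to the multivariate gamma distribution}\label{s:dim}

Let $d$ be arbitrary, with all $d$ shapes and the rate unknown. For a transformation estimator, write $\mathcal V=\sum_{j\le d}V_{jj}$ for the total asymptotic variance of the shapes. If $h\neq0$ and $h_{d+1}=0$, Theorem \ref{t:bound} gives
\begin{equation}\label{trace}
\mathcal V\ge\frac{h^\top J^{-1}h}{|h|^2}\ge\frac{|h|^2}{h^\top Jh}.
\end{equation}

\subsection{Shapes above two}

Suppose that all $\alpha_j>2$. The fields $(0,\dots,0,1,\dots,1)$ and $(y_1,\dots,y_d)$ extend \eqref{harm} to
\[
\widehat\gamma=\frac d{\overline Y_d-\sum_j\widetilde X_j},\qquad \widehat\alpha_j=1+\widehat\gamma\widetilde X_j .
\]
Put $\zeta_j=(\alpha_j-1)/X_j-1$. The influence function of $\widehat\alpha_j$ is
\[
-(\alpha_j-1)\Big[\zeta_j+\frac1d\sum_i\{X_i-\alpha_i+(\alpha_i-1)\zeta_i\}\Big].
\]
Since $\Var\zeta_j=1/(\alpha_j-2)$ and $\Cov(\zeta_j,X_j)=-1$, we get
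\begin{equation}\label{Vjj}
V_{jj}=(\alpha_j-1)^2\Big\{\frac{1+2/d}{\alpha_j-2}+\frac1{d^2}\sum_i\Big(2+\frac1{\alpha_i-2}\Big)\Big\}.
\end{equation}

\subsection{Shapes at most two}

Suppose that $\alpha_2,\dots,\alpha_d\in[\epsilon,2]$. Let $N=\lfloor\epsilon(d-1)/18\rfloor$, assume $N\ge2$, and take $m=d-N$. Then $\tau=\sigma_m\ge16N$. By counting dimensions, there is a unit vector $h$, supported on the last $N$ shapes, with $h^\top L(q_k)=0$ for $1\le k<N$.

For $m<j\le d$, both nodes in \eqref{LM} lie in $[\tau-1,\tau+2N]$. The mean value theorem, \eqref{Mk} and \eqref{tail} give $|L_j(q_k)|\le4^N(\tau+2N)\,k!$. By \eqref{key} and \eqref{tail},
\begin{equation}\label{gen}
h^\top Jh\le\frac{N\,16^N(\tau+2N)^2N!}{(\tau-2)(\tau)_{N-1}}
\le2N\tau^2N!\Big(\frac{16}\tau\Big)^N\le512N^3\frac{N!}{N^N}.
\end{equation}
By Stirling's formula, the last expression is $O(N^{7/2}\exp(-N))$.

\subsection{Exponential increments}

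When all true shapes equal one, an explicit direction gives a much better rate. Fix $0\le N\le d-2$, and take $m=\tau=d-N-1$. By \eqref{LM}, $L_j(q)=M'(j-1)$ for $j\le d$. Give the last $N+1$ shapes the weights $(-1)^{N-i}\binom Ni$, $0\le i\le N$. Then $|h|^2=\binom{2N}N$ and $h^\top L(q)=\Delta^NM'(\tau)$.

Let $\ell_i=(-1)^{i-1}/i$ for $i\ge1$, and $\ell_i=0$ otherwise. The generating function $(1+t)^u$ shows that the functional $F\mapsto\Delta^NF'(0)$ sends $\binom uk$ to $\ell_{k-N}$. By \eqref{Mk},
\[
h^\top L(q_k)=k!\Big\{\ell_{k-N}+\frac{\tau+k-1}k\,\ell_{k-N-1}\Big\}.
\]
Put $B=\binom{d-1}{N+1}$. The terms of \eqref{key} vanish for $k\le N$, and the term $k=N+1$ equals $1/B$. For $k\ge N+2$, the two summands in braces have opposite signs and the second dominates. Both $k!/(\tau)_k$ and $(\tau+k-1)/k$ are nonincreasing in $k$, so the $k$th term is at most
\[
\frac{(k-1)!}{(\tau)_{k-1}}\cdot\frac{\tau+k-1}k\cdot\frac1{(k-N-1)^2}\le\frac d{B(N+2)(k-N-1)^2}.
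\]
Summing gives $h^\top Jh\le3d/\{(N+2)B\}$. By \eqref{trace},
\begin{equation}\label{unit}
\mathcal V\ge\frac{N+2}{3d}\binom{2N}N\binom{d-1}{N+1}\ge\frac{4^N}{3d}\binom{d-1}{N+1}.
\end{equation}
The numbers $4^N\binom{d-1}{N+1}$, $0\le N\le d-2$, add up to $(5^{d-1}-1)/4$. Take the largest of them in \eqref{unit}. Together with \eqref{trace}, \eqref{Vjj} and \eqref{gen}, this proves our last theorem.

\begin{theorem}[Transition from linear to exponential variance]\label{t:dim}
\
\begin{enumerate}
\item[(i)] If all shapes lie in a fixed compact subset of $(2,\infty)$, there is a transformation estimator with $\mathcal V=O(d)$.
\item[(ii)] Let $\epsilon>0$. If $\alpha_2,\dots,\alpha_d\in[\epsilon,2]$ and $d\ge d_0(\epsilon)$, every transformation estimator has $\mathcal V\ge\exp(\epsilon d/20)$.
\item[(iii)] If all true shapes equal one and $d\ge2$, every transformation estimator has
\[
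\mathcal V\ge\frac{5^{d-1}-1}{12\,d(d-1)} .
\]
\end{enumerate}
\end{theorem}

\section{Numerical illustration}\label{s:num}

The values of our bounds below come from the formulas, without simulation. In the first regime, $e(\beta)$ equals $0.47$, $0.65$, $0.80$ and $0.95$ at $\beta=2.5$, $3$, $4$ and $10$.

The second scenario of \citet{Vila2025} has $(\alpha,\beta,\gamma)=(3,1,2)$. For $\beta=1$, the left side of \eqref{third} is $M(\alpha-1)+2M'(\alpha)-M(\alpha+1)$. At $\alpha=3$, the divided differences in \eqref{D} are therefore $(-1)^k(k-2)!(k-4)$, and
\[
D(3,1)=\sum_{k\ge3}\frac{2(k-4)^2}{(k-1)^2k^2(k+1)(k+2)}\le\frac1{360}+\sum_{k\ge5}\frac2{k(k+1)(k+2)(k+3)}=\frac1{168}.
\]
Every transformation estimator of $\beta$ thus has asymptotic variance at least $168$, whereas ML has $1.04$.

This does not contradict the small errors reported there for the first approach. By \eqref{tie}, the fields used are not admissible at $\beta=1$. In addition, the final estimate is chosen from a grid by the full likelihood. The reported accuracy therefore cannot be explained by the root-$n$ theory of the transformed equations.

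For $d=20$ and unit shapes, \eqref{unit} with $N=14$ gives $\mathcal V>4\times10^{10}$. The total variance of ML is $13.1$.

\section{Conclusion}\label{s:end}

Transforming the observed coordinates one at a time discards the information carried by the copula. For McKay's law, we determined what remains and gave closed-form estimators that approach this bound. The relative loss is bounded in $\alpha$ when $\beta>2$, and grows like $\alpha^2/\beta^4$ when $\beta\le2$. For shapes in $[\epsilon,2]$, it grows at least exponentially with the dimension. When small shapes are possible, the transformations should therefore be applied to increments or ratios, as in Remark \ref{r:scope}. We have not determined whether $e(\beta)$ is also the infimum of $\eff(\alpha,\beta)$ over $\alpha$, or the exact growth rate in Theorem \ref{t:dim}.

\end{document}
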